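\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\OPT}{\mathrm{OPT}}
\allowdisplaybreaks

\begin{document}

\title{Efficiency of Mobile Data Offloading: A Tight Square-Root Law for High-Margin, Diversified Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the distributed offloading market of Wang, Lau, Chen and Schober, each data flow announces one payment, and selfish access points (APs) divide it in proportion to the service they supply. Those authors assessed its efficiency by simulation. We bound the efficiency on arbitrary networks with heterogeneous convex costs and one capacity constraint per AP. Suppose that each flow is in range of between $2$ and $d$ APs and has a concave valuation of its total service. Take any feasible allocation, of value $\hat v$ and cost $\hat e$, in which no AP carries more than a fraction $\sigma$ of a flow. Then every coarse correlated equilibrium of the flows has expected welfare at least $(\sqrt{(1-\sigma)\hat v}-\sqrt{\hat e})_+^2/(1+\sqrt{d+4})$. As $d\to\infty$ with $\sigma$ and $\hat e/\hat v$ tending to zero, the factor $\sqrt d$ is tight, including its leading constant, already for identical APs. More competition among the APs therefore makes the worst case worse. The obstacle is common to all symmetric, scale-free, concave sharing rules: under symmetric play, a rule that leaves the APs a margin $\theta\to0$ has price of anarchy at least $(1-o(1))/\sqrt\theta$. Paying the APs a flat retainer removes the dependence on $d$. A retainer of $20\%$ replaces the denominator above by $4.5$ and the cost $\hat e$ by $1.2\hat e$. The upper bounds rest on a network-independent estimate of how far a change in one payment can raise the shadow prices of capacity.
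\end{abstract}

\section{Introduction}

\subsection{Background}
Cellular traffic can be moved to WiFi access points (APs), but their owners bear costs and have limited capacity, so they must be paid. Wang, Lau, Chen and Schober~\cite{WLCS} proposed a market that does this without a broker. Each data flow announces a payment. The APs then decide how much of each flow to carry, and every payment is divided in proportion to the amounts carried. This is a Stackelberg game with many leaders (the flows) and many followers (the APs). The same game arises whenever several reward pools, each divided pro rata, compete for one population of suppliers.

\subsection{Motivation}
The case for such a market depends on its efficiency. The analysis in~\cite{WLCS} treats APs that are either uncapacitated or identical, and its evidence on efficiency is numerical. On the instances tested, equilibrium welfare is close to the optimum. With identical APs and linear outer utilities, the gap shrinks as APs are added. That paper leaves two directions open: APs with different costs and capacities, and sharing rules that make the APs participate more actively.

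This raises two questions. How much welfare does the market guarantee on a heterogeneous network? Which sharing rule should be used? The difficulty is that a flow controls a single number and cannot direct it to particular APs. When it changes this number, all APs re-optimize, and the effect travels through other flows to distant APs and back. The usual deviation arguments for auctions hold the other players' actions fixed, so they do not control this response.

\subsection{Contributions}
We allow arbitrary networks in which every flow is in range of between $2$ and $d$ APs, with convex costs and one capacity constraint per AP. Unless stated otherwise, flows have concave valuations of their total service. Call a market \emph{high-margin and diversified} if, for fixed positive $\gamma,\sigma$ with $\gamma+\sigma<1$, it has an optimum whose cost is at most a fraction $\gamma$ of its value and in which no AP carries more than a fraction $\sigma$ of a flow. Without a condition of this kind, there may be no trade at all.
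\begin{itemize}
\item We bound the effect of any change in one payment on the shadow prices of all APs. The bound does not depend on the size or shape of the network (Theorem~\ref{th:impact}).
\item We prove that the worst-case price of anarchy (PoA) of high-margin, diversified markets is $\Theta(\sqrt d)$. The upper bound covers pure, mixed and coarse correlated equilibria, and extends to independent private valuations. For coarse correlated equilibria and $\gamma,\sigma\to0$ with $\sigma\ge1/d$, the PoA is $(1+o(1))\sqrt d$ (Theorem~\ref{th:main}, Corollary~\ref{co:tight}). The lower bounds lie in the identical-AP model of~\cite{WLCS}.
\item For the heterogeneous model with the logarithmic valuations of~\cite{WLCS}, the worst-case PoA of such markets is $\Theta(d)$. It falls to $O(\sqrt d)$ if payments and shares are measured by the logarithmic contributions in place of raw data.
\item We prove a lower bound for every symmetric, scale-free, concave sharing rule under symmetric play. The bound grows as the rule gives stronger incentives (Theorem~\ref{th:lower}). Proportional sharing with a flat retainer matches it asymptotically (Corollary~\ref{co:tight}), and a fixed retainer gives a guarantee independent of $d$.
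\item For linear costs and loads, we give an explicit condition under which every pure equilibrium is nearly optimal, in terms of additive loss relative to total value (Theorem~\ref{th:thick}).
\end{itemize}

\subsection{Related Work}
Three lines of work bear on these results.

The first is the economics of offloading. Lee et al.~\cite{LYCJ} study a market with one leader. Iosifidis et al.~\cite{IGHT} design a double auction that is run by a broker and is efficient for price-taking participants. Naveen and Sundaresan~\cite{NS} study the losses of such auctions under strategic bidding.

The second is the efficiency of proportional allocation~\cite{Kelly}. With a fixed supply, pure equilibria achieve $3/4$ of the optimum~\cite{JT}. With an elastic but non-strategic supply and convex marginal cost, they achieve $4\sqrt2-5$ of it~\cite{JMT}. Kuleshov and Vetta~\cite{KV} obtain a constant when buyers and suppliers bid simultaneously and marginal costs are convex. Coarse correlated and Bayesian equilibria are treated in~\cite{ST,CV,CST} by the smoothness method~\cite{Rough}. Feng, Lucier and Slivkins~\cite{FLS} bound the liquid welfare when buyers choose budgets for autobidders facing a non-strategic seller. These results do not cover strategic sellers who reallocate capacity over a network after seeing the bids. Our final step, which turns a proportional-allocation inequality into a welfare bound, follows~\cite{ST,CV}. The new part is proving such an inequality in the presence of the sellers' response.

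The third concerns contests. The followers' game is a network of Tullock contests, whose monotone structure is well known~\cite{Rosen,EMN}. Xu, Zenou and Zhou~\cite{XZZ} use it to study uniqueness and the propagation of shocks in conflict networks. Deng et al.~\cite{Deng} use it for competing designers of two-player contests. Our Theorem~\ref{th:follow} adapts these arguments and the perturbation used in~\cite{FLZ}, and we claim no novelty for it. Garimidi, Neuder and Roughgarden~\cite{GNR} bound the social cost of a single Tullock procurement contest. We know of no earlier worst-case welfare guarantee for the market of~\cite{WLCS}, and no earlier form of Theorem~\ref{th:impact}.

\subsection{Organization of Paper}
Section~\ref{sec:model} defines the market. Section~\ref{sec:upper} proves the welfare guarantees, and Section~\ref{sec:lower} proves the lower bounds for general sharing rules. Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

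\section{Problem Formulation}\label{sec:model}

\subsection{System Model}
Let $\mathcal F$ and $\mathcal R$ be finite sets of flows and APs, with $R=|\mathcal R|$. Flow $f$ is in range of a set $\mathcal R_f\subseteq\mathcal R$, where $2\le|\mathcal R_f|\le d$. AP $i\in\mathcal R_f$ supplies $r_i^f\ge0$ units of service to $f$, and $X_f=\sum_i r_i^f$ is the total. All terms with $i\notin\mathcal R_f$ are zero.

Supplying $x$ units to $f$ costs AP $i$ an amount $e_i^f(x)$ and occupies a fraction $b_i^f(x)$ of its capacity. The cost and load functions are convex, nondecreasing and continuously differentiable on $[0,\infty)$. They vanish at $0$, and $(e_i^f)'(0)>0$. An allocation $\br$ is \emph{feasible} if
\[
\sum_f b_i^f(r_i^f)\le1\qquad\text{for all }i\in\mathcal R.
\]
The market is \emph{linear} if all costs and loads are linear. The markets of~\cite{WLCS} are linear, with $b_i^f(x)=x/B$ or $b_i^f=0$.

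\subsection{Pricing Framework}
Flow $f$ announces $C^f\ge0$, and we call it \emph{funded} if $C^f>0$. This amount is divided proportionally. The flow also pays a \emph{retainer} $\alpha C^f$, which is split equally among the APs in range regardless of what they supply. The rate $\alpha\ge0$ is fixed by the protocol, and $\alpha=0$ is the rule of~\cite{WLCS}. With $0/0=0$, the payoffs are
\[
U_f=v_f(\br^f)-(1+\alpha)C^f,\qquad
V_i=\sum_{f:\,i\in\mathcal R_f}\Big[C^f\frac{r_i^f}{X_f}+\frac{\alpha C^f}{|\mathcal R_f|}-e_i^f(r_i^f)\Big].
\]
Let $u_f$ be continuous, concave and nondecreasing, with $u_f(0)=0$. We consider two classes of valuations:
\begin{align*}
\text{(V1)}:&\quad v_f(\br^f)=u_f(X_f),\ \text{ where } u_f(x)/x\to0 \text{ as } x\to\infty;\\
\text{(V2)}:&\quad v_f(\br^f)=u_f\Big(\sum_i\log(1+r_i^f)\Big).
\end{align*}
The growth condition in (V1) serves only to ensure that optima and mixed equilibria exist. Class (V2) is that of~\cite{WLCS}. It reduces to (V1) in two cases.
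\begin{enumerate}
\item If the APs are identical, the followers' equilibrium is symmetric because it is unique (Theorem~\ref{th:follow}). Some optimum is also symmetric, by concavity. We may then use the valuation $u_f(R\log(1+X_f/R))$.
\item On any network, suppose that an AP carrying $y$ units of data is credited with $r=\log(1+y)$ units of service. Costs and loads that are linear in $y$ are convex in $r$, and the valuation is $u_f(X_f)$. Costs now grow exponentially in $r$, so optima and mixed equilibria exist without the growth condition, and we count this case under (V1).
\end{enumerate}

\subsection{Stackelberg Game}

\subsubsection{Followers' Game}
After observing $\bC=(C^f)_f$, the APs simultaneously choose feasible service levels. Theorem~\ref{th:follow} shows that they have a unique pure Nash equilibrium (NE), denoted by $\br(\bC)$.

\subsubsection{Leaders' Game}
The flows anticipate $\br(\bC)$, so $U_f$ is a function of $\bC$. A pure equilibrium of their game is a \emph{Stackelberg Nash equilibrium} (SNE). A random vector $\bC$ with finite mean is a \emph{coarse correlated equilibrium} (CCE) if
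\[
\E\,U_f(\bC)\ge\E\,U_f(c,\bC^{-f})\qquad\text{for all } f \text{ and all constants } c\ge0.
\]
Pure and mixed equilibria are special cases. The welfare is $W=\sum_f v_f(\br^f)-\sum_{i,f}e_i^f(r_i^f)$, and $\OPT$ is its maximum over feasible allocations. The PoA is the supremum of $\OPT/\E W$ over equilibria.

\begin{definition}
A \emph{benchmark} is a feasible allocation $\hat\br$ together with numbers $\sigma,\zeta\in(0,1]$ such that
\[
\hat r_i^f\le\sigma\hat X_f\quad\text{and}\quad b_i^f(\hat r_i^f)\le\zeta\qquad\text{for all } i,f.
\]
If the market is not linear, we require $\zeta=1$. We write $\hat v_f=v_f(\hat\br^f)$, $\hat e_f=\sum_ie_i^f(\hat r_i^f)$, $\hat v=\sum_f\hat v_f$ and $\hat e=\sum_f\hat e_f$.
\end{definition}

Thus $\sigma$ measures how much a flow depends on one AP, and $\zeta$ measures how much of one AP a flow occupies. The choice $\zeta=1$ is always allowed. Neither number restricts the equilibrium allocation.

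\section{Efficiency Analysis With Heterogeneous APs}\label{sec:upper}

We first bound the response of the followers to a change in one payment. We then use this bound to show that each flow has a good deviation.

\subsection{Followers' Game}
For a funded flow with $X_f>0$, define its unit price, the shares of the APs, and their marginal rewards by
\[
p_f=\frac{C^f}{X_f},\qquad s_i^f=\frac{r_i^f}{X_f},\qquad \mu_i^f=p_f(1-s_i^f).
\]
For an unfunded flow, set these to zero. Quantities that belong to a second allocation carry a tilde. The first lemma concerns a single flow, whose index we omit.

\begin{lemma}\label{le:one}
Consider two nonzero allocations to a flow with the same payment $C>0$. Let $t=\tilde p/p$ and
\[
D_i=C\Big[s_i(1-\tilde s_i)\frac{(t-1)^2}{t}+(\tilde s_i-s_i)^2\Big]\ge0 .
\]
Then
\begin{align}
\sum_iD_i&=-\sum_i(\tilde\mu_i-\mu_i)(\tilde r_i-r_i),\label{eq:D1}\\
r_i(\tilde\mu_i-\mu_i)&\le D_i+\sqrt{D_i\,Cs_i}\qquad\text{for each } i.\label{eq:D2}
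\end{align}
\end{lemma}
\begin{proof}
Substitute $r_i=Cs_i/p$ and $\tilde r_i=C\tilde s_i/\tilde p$. The right side of~\eqref{eq:D1} becomes
\[
C\big[(1-\langle s,\tilde s\rangle)(t+1/t)-2+\|s\|^2+\|\tilde s\|^2\big]
=C\Big[(1-\langle s,\tilde s\rangle)\frac{(t-1)^2}{t}+\|\tilde s-s\|^2\Big].
\]
This equals $\sum_iD_i$, because $\sum_is_i(1-\tilde s_i)=1-\langle s,\tilde s\rangle$.

Next let $x=r_i(\tilde\mu_i-\mu_i)$. Then
\[
x/C=s_i(1-\tilde s_i)(t-1)-s_i(\tilde s_i-s_i),\qquad x/C+s_i=s_i(1-\tilde s_i)\,t+s_i^2 .
\]
The Cauchy--Schwarz inequality gives $x^2\le D_i(x+Cs_i)$. Hence $x\le D_i/2+\sqrt{D_i^2/4+D_iCs_i}$, which implies~\eqref{eq:D2}.
\end{proof}

\begin{theorem}\label{th:follow}
For every $\bC$, the followers' game has a unique pure NE $\br(\bC)$, and it is continuous in $\bC$. Every funded flow is served by at least two APs, and unfunded flows are not served. There are shadow prices $\lambda_i\ge0$ such that
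\begin{align*}
(A_1):&\quad r_i^f\ \text{ maximizes }\ \Phi_i^f(x)\triangleq\mu_i^fx-e_i^f(x)-\lambda_ib_i^f(x)\ \text{ over } x\ge0,\quad i\in\mathcal R_f;\\
(A_2):&\quad \lambda_i\Big(1-\sum_fb_i^f(r_i^f)\Big)=0 .
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:follow}.
\end{proof}

At the equilibrium, let $\pi_i^f=\mu_i^fr_i^f-e_i^f(r_i^f)$. This is the profit that AP $i$ would make on flow $f$ if each unit earned only its marginal reward. Comparing with $x=0$ in $(A_1)$ gives
\begin{equation}\label{eq:pi}
0\le\lambda_ib_i^f(r_i^f)\le\pi_i^f\le C^fs_i^f .
\end{equation}
We use the sums
\[
\pi_i=\sum_f\pi_i^f,\quad \pi^f=\sum_i\pi_i^f,\quad \Pi=\sum_i\pi_i,\quad
I_i=\sum_fC^fs_i^f,\quad M=\sum_fC^f,\quad L_f=\sum_i\lambda_ib_i^f(r_i^f).
\]
Here $I_i$ is the proportional income of AP $i$, so $\sum_iI_i=M$. The quantity $L_f$ is the shadow value of the capacity used by $f$. By~\eqref{eq:pi}, $L_f\le\pi^f\le C^f$.

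The next theorem is our main tool.

\begin{theorem}\label{th:impact}
Let $\bC$ and $\tilde\bC$ differ only in the payment of flow $f$. There are numbers $G_i\ge0$ such that
\[
\sum_{i\in\mathcal R}G_i\le L_f+\tilde L_f\qquad\text{and}\qquad
\tilde\lambda_i\le\pi_i+G_i+\sqrt{G_iI_i}\quad\text{for every } i\in\mathcal R .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:impact}.
\end{proof}

The deviation thus creates a disturbance whose total size is at most the deviating flow's old and new payments combined. The network determines how this total is distributed among the APs, but cannot enlarge it. It is essential that $\pi_i$ and $I_i$ refer to the \emph{old} equilibrium, since this lets us add the bounds for different deviating flows.

\subsection{Leaders' Game}
By~\eqref{eq:pi}, $e_i^f(r_i^f)\le C^f$. Hence all sufficiently large payments give negative utility, whatever the other flows pay. The utilities are continuous, so the leaders' game has a mixed equilibrium by Glicksberg's theorem for continuous games on compact strategy sets~\cite{Glick}. In particular, a CCE always exists.

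Put
\[
\tau=\alpha+1/d,\qquad U=\sum_fU_f .
\]
Since $\sum_i\mu_i^fr_i^f=C^f(1-\|s^f\|^2)$, and $\|s^f\|^2\ge1/d$ for funded flows, every $\bC$ satisfies
\begin{equation}\label{eq:W}
W=U+\Pi+\sum_fC^f\big(\alpha+\|s^f\|^2\big)\ \ge\ U+\Pi+\tau M .
\end{equation}

The following lemma says that a deviating flow does at least as well as in a single proportional auction against one fixed competing bid.

\begin{lemma}\label{le:supply}
Fix a benchmark, a number $k>0$, and a number $\omega\ge\zeta\big(1+\frac1{4k}\big)$. Let $z_i^f=b_i^f(\hat r_i^f)$ and
\[
A_f(\bC)=\hat e_f+\sum_iz_i^f(\pi_i+kI_i)+\omega\pi^f .
\]
Then, for all $\bC$, $f$ and $c>0$,
\begin{align}
X_f(c,\bC^{-f})&\ge\frac{(1-\sigma)\,c}{\omega c+A_f(\bC)}\,\hat X_f,\label{eq:supply}\\
\sum_fA_f(\bC)&\le\hat e+(1+\omega)\Pi+kM.\label{eq:sumA}
\end{align}
\end{lemma}
\begin{proof}
Inequality~\eqref{eq:sumA} follows from $\sum_fz_i^f\le1$. Let $\tilde\bC=(c,\bC^{-f})$ and $Q=\tilde\pi^f-\tilde L_f\ge0$. Apply $(A_1)$ at $\tilde\bC$ with $x=\hat r_i^f$, and sum over $i$. Since $\sum_i\tilde s_i^f\hat r_i^f\le\sigma\hat X_f$, we get
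\[
(1-\sigma)\tilde p_f\hat X_f\le\sum_i\tilde\mu_i^f\hat r_i^f\le\hat e_f+\sum_iz_i^f\tilde\lambda_i+Q .
\]
Theorem~\ref{th:impact} and $\sqrt{G_iI_i}\le kI_i+G_i/(4k)$ give $z_i^f\tilde\lambda_i\le z_i^f(\pi_i+kI_i)+\omega G_i$. As $L_f\le\pi^f$, it follows that
\[
(1-\sigma)\tilde p_f\hat X_f\le A_f(\bC)+Q+\omega\tilde L_f .
\]
In a linear market the maximum in $(A_1)$ is zero, so $Q=0$. In any other market $\omega\ge\zeta=1$. In both cases $Q+\omega\tilde L_f\le\omega\tilde\pi^f\le\omega c$. Substituting $\tilde p_f=c/\tilde X_f$ proves~\eqref{eq:supply}.
\end{proof}

We can now state the main result. We write $x_+=\max\{x,0\}$.

\begin{theorem}\label{th:main}
Fix any benchmark. Let $\omega=\sqrt{1+\zeta/(4\tau)}$ under (V1), let $\omega=d$ under (V2), and put $\Gamma=\omega+(1+\alpha)(1+\omega)$. Every CCE satisfies
\begin{equation}\label{eq:main}
\E W\ \ge\ \frac1\Gamma\Big(\sqrt{(1-\sigma)\hat v}-\sqrt{(1+\alpha)\hat e}\Big)_+^2 .
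\end{equation}
The bound extends as follows.
\begin{enumerate}
\item Let $\bC$ be any random vector with finite mean such that flow $f$ gains at most $\rho_f\ge0$ by switching to a constant payment. Then~\eqref{eq:main} holds with $\E W+\sum_f\rho_f$ on the left.
\item Let valuations be private and independent across flows, with costs and loads public. Then~\eqref{eq:main} holds in every Bayes--Nash equilibrium with finite expected payments. The benchmark may depend measurably on the valuations, with common $\sigma$ and $\zeta$. The quantities $\hat v,\hat e$ are then replaced by their expectations, assumed finite.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:main}.
\end{proof}

The main special cases are
\[
\Gamma=1+\sqrt{4+\zeta d}\ \ \text{ for (V1), }\alpha=0;\qquad
\Gamma\le\tfrac92\ \ \text{ for (V1), }\alpha=\tfrac15;\qquad
\Gamma=2d+1\ \ \text{ for (V2), }\alpha=0 .
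\]
For example, take (V1) and $\alpha=0$. If an optimum has $\sigma\le1/2$ and $\hat e\le\hat v/8$, the PoA is at most $8(1+\sqrt{d+4})$, however large the network is. Statement 1) applies to the empirical distribution of repeated play. Flows that learn with vanishing average regret therefore obtain the guarantee on average, even if their payments do not converge.

For pure equilibria, Lemma~\ref{le:supply} also gives a condition for near-optimality.

\begin{theorem}\label{th:thick}
In a linear market with (V1) valuations, every SNE and every benchmark satisfy
\[
W\ \ge\ \hat v-\hat e-\Big(\sigma+\alpha+2\zeta+\frac{\zeta}{2\tau}\Big)\hat v .
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{le:supply} with $k=\tau$ and $\omega=\zeta(1+\frac1{4\tau})$. The claim is $\hat v-\hat e-W\le(\sigma+\alpha+2\omega)\hat v$. In an SNE each $U_f\ge0$, so $W\ge0$ by~\eqref{eq:W}. We may therefore assume $\sigma+\omega<1$ and $W\le\hat v$.

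Let $\beta=(1-\sigma-\omega)/(1+\alpha)\le1$. If $\hat X_f>0$, then $A_f>0$, and by~\eqref{eq:supply} the payment $c=A_f/(1-\sigma-\omega)$ buys at least $\hat X_f$. Hence $U_f\ge\hat v_f-A_f/\beta$. This also holds if $\hat X_f=0$. Summing and using~\eqref{eq:sumA} and~\eqref{eq:W},
\[
\beta\hat v-\hat e\le\beta U+(1+\omega)\Pi+\tau M\le(1+\omega)W\le W+\omega\hat v .
\]
The claim follows from $1-\beta\le\sigma+\alpha+\omega$.
\end{proof}

Take the benchmark to be an optimum. Without a retainer, the loss is a vanishing fraction of $\hat v$ when $\sigma\to0$ and $\zeta d\to0$. With $\alpha=\sqrt{\zeta/2}$, it is at most $(\sigma+2\zeta+\sqrt{2\zeta})\hat v$ for every $d$. The theorem does not assert that an SNE exists.

The following examples show that the linear factor under (V2) and the dependence on $\zeta d$ are both needed.

\begin{proposition}\label{pr:ex}
\begin{enumerate}
\item For all $d\ge2$, $\alpha\ge0$ and $\varepsilon>0$, there is a linear (V2) market with one flow in which $\OPT\ge(d/2-\varepsilon)W$ for every payment. Its optimum has $\sigma\le2/d$ and $0<\hat e\le\varepsilon\hat v$.
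\item Let $\alpha=0$, $\varepsilon>0$, and let $N\ge1$ and $d\ge N+3$ be integers. There is a linear (V1) market with a benchmark satisfying $\sigma=1/(d-2)$, $\zeta=1/N$ and $0<\hat e\le\varepsilon\hat v$, and with an SNE in which $W\le2\hat v/\sqrt{\zeta(d-3)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:ex}.
\end{proof}

\section{Efficiency Analysis With General Sharing Rules}\label{sec:lower}

We now show that the square root cannot be avoided, even in the simplest capacitated setting of~\cite{WLCS}. A \emph{hotspot} consists of $R\ge2$ identical APs of capacity $B$, all in range of all flows. Flow $f$ has unit cost $e^f$ and valuation $w_f\sum_i\log(1+r_i^f)$.

\subsection{Followers' Game}
In this section $C^f$ denotes the total payment of flow $f$, of which AP $i$ receives the fraction $\phi_i(\br^f)$.

\begin{definition}
A sharing rule $\phi:\mathbb R_+^R\to[0,1]^R$ is \emph{regular} if it is symmetric, its shares sum to one at every nonzero profile, $\phi(t\br)=\phi(\br)$ for $t>0$, and $\psi(x)=\phi_1(x,1,\dots,1)$ is concave on $[0,\infty)$ with a positive derivative at $1$. Its \emph{margin} is $\theta=1-\kappa$, where $\kappa=R\psi'(1)$.
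\end{definition}

Concavity gives $\psi'(1)\le\psi(1)=1/R$, so $0\le\theta<1$. When capacity is slack, $\theta$ is the fraction of a payment that the APs keep as profit. A smaller margin thus means more service for the same payment. The proportional rule has $\theta=1/R$. With a retainer it has $\kappa=(1-1/R)/(1+\alpha)$.

For a symmetric allocation $r_i^f=Bx_f$, we normalize by
\[
c_f=\kappa C^f,\qquad \eta_f=RBe^f,\qquad a_f=\kappa RBw_f,\qquad \ell(x)=\frac{\log(1+Bx)}B .
\]
Then
\begin{equation}\label{eq:norm}
\kappa U_f=a_f\ell(x_f)-c_f,\qquad \kappa W=\sum_f\big[a_f\ell(x_f)-\kappa\eta_fx_f\big].
\end{equation}

\begin{lemma}\label{le:sym}
Under a regular rule, the profile $x_f=c_f/(\eta_f+\lambda)$ is an NE of the followers' game, where $\lambda$ is the least nonnegative number for which $\sum_fx_f\le1$.
\end{lemma}
\begin{proof}
Against this profile, an AP that supplies $y$ to a funded flow $f$ earns $C^f\psi(y/(Bx_f))$. This is concave in $y$. Its derivative at $y=Bx_f$ is $c_f/(RBx_f)=e^f+\lambda/(RB)$. Serving an unfunded flow only incurs cost. The Karush--Kuhn--Tucker (KKT) conditions therefore hold with multiplier $\lambda/(RB)$.
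\end{proof}

As in~\cite{WLCS}, we let the APs play this symmetric NE. For proportional sharing, with or without a retainer, it is the only pure NE by Theorem~\ref{th:follow}.

\subsection{Leaders' Game}

\begin{theorem}\label{th:lower}
Fix a regular rule with margin $\theta>0$, and let $\varepsilon>0$. Below, $\hat v$ and $\hat e$ refer to the optimum.
\begin{enumerate}
\item Some hotspot with one flow has $\OPT>0$ and $\hat e\le(1-\theta+\varepsilon)\hat v$, but no trade in any CCE.
\item Some hotspot with two flows has $\hat e\le\varepsilon\hat v$ and possesses an SNE, and \emph{every} SNE satisfies
\[
\frac{\OPT}{W}\ge\frac{1+\sqrt{1+1/\theta}}2-\varepsilon .
\]
\item If $\theta\le1/64$, some hotspot with three flows has $\hat e\le\varepsilon\hat v$ and a CCE with
\[
\frac{\OPT}{\E W}\ge\frac{\big(1-(\theta/4)^{1/8}\big)^3}{\sqrt\theta}.
\]
\end{enumerate}
For a regular rule with $\theta=0$, the ratio in 2) can be made arbitrarily large.
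\end{theorem}
\begin{proof}
See Appendix~\ref{ap:lower}.
\end{proof}

The examples in 2) and 3) contain a flow with a large cost $m$ that is just willing to fill the hotspot. Nearly all of its payment covers cost, so a rise in the shadow price displaces very little of it. A valuable flow with negligible cost then buys only a fraction of order $1/m$ of the capacity. The expensive flow contributes only the APs' profit, of order $\theta m$, to welfare. The sum $1/m+\theta m$ can be as small as $2\sqrt\theta$.

\begin{corollary}\label{co:tight}
\begin{enumerate}
\item Let $\alpha=0$. Consider markets with an optimum in which $\hat r_i^f\le\sigma\hat X_f$ and $\hat e\le\gamma\hat v$, for fixed $\sigma,\gamma>0$ with $\sigma+\gamma<1$. As $d\to\infty$, their worst-case PoA is $\Theta(\sqrt d)$ under (V1) and $\Theta(d)$ under (V2), for both SNE and CCE.
\item If instead $\sigma\ge1/d$ and $\gamma>0$ tend to zero as $d\to\infty$, the worst-case PoA for CCE under (V1) is $(1+o(1))\sqrt d$.
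\item For every regular rule on $R$ APs with margin $\theta\ge1/R$, there is a retainer rule with the same margin. On every (V1) network with $d=R$, and for every benchmark with $\sigma=1/R$, that retainer rule guarantees
\[
\E W\ge(1-o(1))\sqrt\theta\,\Big(\sqrt{(1-\theta)\hat v}-\sqrt{\hat e}\Big)_+^2
\]
in every CCE, as $\theta\to0$. Even on hotspots, the given rule cannot improve the cost threshold $\hat e/\hat v=1-\theta$, or the leading factor $\sqrt\theta$ at negligible cost.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds on the PoA in 1) and 2) are Theorem~\ref{th:main} with $\zeta=1$. The lower bounds are Proposition~\ref{pr:ex} and Theorem~\ref{th:lower} with $R=d$ and $\theta=1/d$. Here we use that a hotspot reduces to (V1) and has a symmetric optimum.

For 3), choose $1+\alpha=(1-1/R)/(1-\theta)$. Then $0\le\alpha\le\theta/(1-\theta)$ and $\tau=(1+\alpha)\theta$. With $\zeta=1$ this gives $\Gamma=(1+o(1))/\sqrt\theta$. Now apply Theorem~\ref{th:main} and statements 1) and 3) of Theorem~\ref{th:lower}.
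\end{proof}

\section{Numerical Illustration}\label{sec:num}
Table~\ref{tab} evaluates the bounds on the worst-case PoA of hotspots in the limit $\hat e/\hat v\to0$. The entries come from Theorem~\ref{th:main} with $\sigma=1/R$ and $\zeta=1$, and from statement 2) of Theorem~\ref{th:lower}. No simulation is involved. The bad instance changes with $R$, so the first row does not conflict with the experiments on fixed parameters in~\cite{WLCS}.

\begin{table}[ht]
\centering
\caption{Bounds on the worst-case PoA when the optimum has negligible cost}\label{tab}
\begin{tabular}{lcccc}
\toprule
Number of APs $R$ & 2 & 10 & 100 & 1000\\
\midrule
Lower bound, $\alpha=0$ (every SNE of some hotspot) & 1.36 & 2.15 & 5.52 & 16.31\\
Upper bound, $\alpha=0$ (every CCE) & 6.90 & 5.27 & 11.32 & 32.72\\
Upper bound, $\alpha=1/5$ (every CCE) & 7.53 & 4.65 & 4.51 & 4.50\\
\bottomrule
\end{tabular}
\end{table}

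\section{Conclusions}\label{sec:con}
For high-margin, diversified markets in which flows value their total service, the worst-case PoA of proportional sharing grows as the square root of the number of APs in range of a flow. The size of the rest of the network plays no role. Among regular sharing rules, stronger incentives let less profitable trades take place, but they raise the lower bound on the PoA. A flat retainer attains this trade-off asymptotically, in the sense of Corollary~\ref{co:tight}.

Several questions remain. We have not shown that~\eqref{eq:main} is tight between negligible cost and the no-trade threshold, or that the rate $\sqrt\zeta$ obtained from Theorem~\ref{th:thick} is optimal. The lower bounds do not cover sharing rules that depend on the scale of the service. Finally, the costs and capacities of the APs are common knowledge throughout, and the case in which they are private is open.

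\appendices

\section{Proof of Theorem~\ref{th:follow}}\label{ap:follow}
The retainer does not depend on the APs' actions, so we ignore it.

\textbf{Characterization}: Consider an NE. Costs are strictly increasing, so unfunded flows are not served. Suppose that a funded flow $f$ is not served. An AP in $\mathcal R_f$ can multiply its other services by $1-\delta$, which leaves at least $\delta$ of its capacity free, and give $f$ a tiny amount. It gains $C^f$ at a loss that vanishes with $\delta$, a contradiction. A sole supplier would gain by halving its service. Hence every funded flow has at least two suppliers.

Each $V_i$ is then concave and continuously differentiable in the service levels of AP $i$, and Slater's condition holds at zero. The KKT conditions are necessary and sufficient, and they are equivalent to $(A_1)$ and $(A_2)$.

Conversely, let a feasible $\br$ serve every funded flow and satisfy $(A_1)$ and $(A_2)$. A sole supplier would have $\mu_i^f=0$, and $(A_1)$ would force $r_i^f=0$. So there is no sole supplier, the KKT conditions apply, and $\br$ is an NE.

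\textbf{Existence}: Replace $X_f$ by $X_f+\delta$ in the payoffs and in the definitions of $p_f$ and $s_i^f$. Restrict all service levels to $[0,\bar r]$, where $\bar r>\max_{i,f}C^f/(e_i^f)'(0)$. This game has compact convex strategy sets and continuous payoffs that are concave in each player's own strategy. It therefore has a pure NE~\cite{Rosen}. The bound $\bar r$ is not attained, since it would cost more than the whole payment. So $(A_1)$ and $(A_2)$ hold.

Comparing with $x=0$ in $(A_1)$ gives $e_i^f(r_i^f)+\lambda_ib_i^f(r_i^f)\le C^f$. With $(A_2)$, this yields $\lambda_i\le M$. Hence
\[
\mu_i^f\le(e_i^f)'(r_i^f)+\lambda_i(b_i^f)'(r_i^f)\le K,
\]
where $K$ is independent of $\delta$ and uniform over bounded sets of $\bC$. For distinct $i,j\in\mathcal R_f$ we have $p_f\le\mu_i^f+\mu_j^f\le2K$. Thus $X_f+\delta\ge C^f/(2K)$. Any limit point of $(\br,\lambda)$ as $\delta\to0$ is feasible, serves all funded flows, and satisfies $(A_1)$ and $(A_2)$. It is an NE.

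\textbf{Uniqueness}: Consider two equilibria, for the moment under possibly different payments. Abbreviate $b_i^g=b_i^g(r_i^g)$ and $\tilde b_i^g=b_i^g(\tilde r_i^g)$, and put
\begin{align}
T_i^g&\triangleq\big[\tilde\Phi_i^g(\tilde r_i^g)-\tilde\Phi_i^g(r_i^g)\big]+\big[\Phi_i^g(r_i^g)-\Phi_i^g(\tilde r_i^g)\big]\nonumber\\
&=(\tilde\mu_i^g-\mu_i^g)(\tilde r_i^g-r_i^g)-(\tilde\lambda_i-\lambda_i)(\tilde b_i^g-b_i^g).\label{eq:T}
\end{align}
Both brackets are nonnegative by $(A_1)$. By $(A_2)$,
\[
(\tilde\lambda_i-\lambda_i)\sum_g(\tilde b_i^g-b_i^g)=\tilde\lambda_i\Big(1-\sum_gb_i^g\Big)+\lambda_i\Big(1-\sum_g\tilde b_i^g\Big)\ge0 .
\]
Hence $\sum_{i,g}(\tilde\mu_i^g-\mu_i^g)(\tilde r_i^g-r_i^g)\ge0$. If the payments are the same, then~\eqref{eq:D1} forces $D_i=0$ for all $i$ and every funded flow. This gives $\tilde s=s$. Since some share lies in $(0,1)$, it also gives $t=1$. So $\tilde\br=\br$.

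\textbf{Continuity}: Let $\bC_n\to\bC$. The bounds in the existence proof also hold with $\delta=0$. Thus $(\br(\bC_n),\lambda_n)$ is bounded, the service of a flow funded in $\bC$ stays away from zero, and the service of any other flow tends to zero. Every limit point satisfies the characterization at $\bC$. By uniqueness, $\br(\bC_n)\to\br(\bC)$.

\section{Proof of Theorem~\ref{th:impact}}\label{ap:impact}
We use the abbreviations and the numbers $T_i^g\ge0$ from~\eqref{eq:T}. For a funded flow $g\ne f$, let $D_i^g$ be the numbers in Lemma~\ref{le:one}. For an unfunded flow $g\ne f$, all terms below vanish and we set $D_i^g=0$. Let
\[
h_i=1-\sum_{g\ne f}b_i^g\ge0,\qquad \tilde h_i=1-\sum_{g\ne f}\tilde b_i^g\ge0
\]
be the capacity that the other flows leave free. By $(A_2)$, $\sum_i\lambda_ih_i=L_f$ and $\sum_i\tilde\lambda_i\tilde h_i=\tilde L_f$. Define
\[
G_i=\tilde\lambda_ih_i+\sum_{g\ne f}\big(T_i^g+D_i^g\big)\ge0 .
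\]

First we bound the total. When we sum over $i$, the terms involving $\mu$ cancel by~\eqref{eq:D1} and~\eqref{eq:T}. Therefore
\[
\sum_iG_i=\sum_i\big[\tilde\lambda_ih_i+(\tilde\lambda_i-\lambda_i)(\tilde h_i-h_i)\big]
=\tilde L_f+L_f-\sum_i\lambda_i\tilde h_i\le L_f+\tilde L_f .
\]

Next we bound $\tilde\lambda_i$. The second bracket in~\eqref{eq:T} is nonnegative, and so is $\tilde\Phi_i^g(\tilde r_i^g)$. Hence $T_i^g\ge-\tilde\Phi_i^g(r_i^g)$, that is,
\[
\tilde\lambda_ib_i^g\le\pi_i^g+r_i^g(\tilde\mu_i^g-\mu_i^g)+T_i^g .
\]
Sum this over $g\ne f$, add $\tilde\lambda_ih_i$ to both sides, and use~\eqref{eq:D2}. We obtain
\[
\tilde\lambda_i\le\sum_{g\ne f}\pi_i^g+G_i+\sum_{g\ne f}\sqrt{D_i^g\,C^gs_i^g}\ \le\ \pi_i+G_i+\sqrt{G_iI_i}.
\]
The last step uses $\pi_i^f\ge0$, the Cauchy--Schwarz inequality, and $\sum_{g\ne f}D_i^g\le G_i$.

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}
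For both classes of valuations, $\omega\ge1$ and $\omega^2-1\ge\zeta/(4\tau)$. Under (V2) this holds because $\zeta/(4\tau)\le d/4$ and $d\ge2$. Take $k=(1+\omega)\tau$. Then
\[
\zeta\Big(1+\frac1{4k}\Big)\le1+\frac{\omega^2-1}{1+\omega}=\omega,
\]
so Lemma~\ref{le:supply} applies. By paying $c>0$, flow $f$ obtains $\tilde X_f\ge y\hat X_f$, where
\[
y=\frac{(1-\sigma)c}{\omega c+A_f(\bC)}\le\frac1\omega .
\]
Its value is then at least $y\hat v_f$. Under (V1) this follows from concavity and $y\le1$. Under (V2) we have $yd\le1$, so
\[
\sum_i\log(1+\tilde r_i^f)\ge\log(1+y\hat X_f)\ge yd\log(1+\hat X_f/d)\ge y\sum_i\log(1+\hat r_i^f),
\]
and the concavity of $u_f$ gives the claim.

Let bars denote expectations. The CCE condition and the convexity of $y$ in $A_f$ give
\begin{equation}\label{eq:dev}
\bar U_f\ge\frac{(1-\sigma)\hat v_f\,c}{\omega c+\bar A_f}-(1+\alpha)c\qquad\text{for all } c>0 .
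\end{equation}
The deviation $c=0$ gives $\bar U_f\ge0$. Put $a=(1-\sigma)\hat v_f$ and $b=(1+\alpha)\bar A_f$. If $a>b$, then $\hat X_f>0$, and so $b\ge\hat e_f>0$. In this case the choice $\omega c=\bar A_f(\sqrt{a/b}-1)$ turns~\eqref{eq:dev} into $\omega\bar U_f\ge(\sqrt a-\sqrt b)^2$. In all cases, therefore,
\begin{equation}\label{eq:root}
\sqrt{(1-\sigma)\hat v_f}\le\sqrt{\omega\bar U_f}+\sqrt{(1+\alpha)\bar A_f}.
\end{equation}
Apply Minkowski's inequality over $f$, then~\eqref{eq:sumA}, and finally the Cauchy--Schwarz inequality with~\eqref{eq:W}:
\begin{align*}
\sqrt{(1-\sigma)\hat v}
&\le\sqrt{\omega\bar U}+\sqrt{(1+\alpha)\big[\hat e+(1+\omega)(\bar\Pi+\tau\bar M)\big]}\\
&\le\sqrt{(1+\alpha)\hat e}+\sqrt{\omega\bar U}+\sqrt{(1+\alpha)(1+\omega)(\bar\Pi+\tau\bar M)}\\
&\le\sqrt{(1+\alpha)\hat e}+\sqrt{\Gamma\,\bar W}.
\end{align*}
This proves~\eqref{eq:main}.

For statement 1), replace $\bar U_f$ by $\bar U_f+\rho_f$ throughout.

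For statement 2), note that the APs' payoffs do not depend on the valuations, so they still play $\br(\bC)$. Fix a valuation profile and its benchmark. By independence, flow $f$ faces the unconditional law of $\bC^{-f}$ whatever its own valuation is. Inequality~\eqref{eq:supply} holds for every value of the coordinate $C^f$, so we may average it over the unconditional law of the whole vector $\bC$. Thus~\eqref{eq:dev} and~\eqref{eq:root} hold for almost every valuation profile, with $\bar U_f$ the interim utility and $\bar A_f$ the average under that law. Apply Minkowski's inequality jointly over flows and valuation profiles. The remaining steps are unchanged.

\section{Proof of Proposition~\ref{pr:ex}}\label{ap:ex}
1) Take one flow with $u_f(x)=x$ and $d$ uncapacitated APs. Two APs have unit cost $\delta$, and the others have unit cost $2\delta$. For any payment $C$, let the two cheap APs supply $C/(4\delta)$ each and the others nothing. This profile satisfies $(A_1)$ and $(A_2)$, so it is the NE.

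For a unit cost $e<1$, the function $\log(1+x)-ex$ attains its maximum $\log(1/e)-1+e$ at $x=1/e-1$. Hence $W\le2\log(1/\delta)$, while $\OPT\ge d\,(\log(1/(2\delta))-1)$. The ratio of these bounds tends to $d/2$ as $\delta\to0$. The optimum has cost at most $d$, and its value tends to infinity. Its largest share is $1/2$ for $d=2$ and tends to $2/(d+2)$ in general. We may assume $\varepsilon<1$, and a small $\delta$ proves the claim.

2) Let $n=d-2$ and $m=\sqrt{N(n-1)}\ge N$, and let $\delta>0$ be small. There are $n$ shared APs of capacity $1/n$ each. Flow $0$ is in range of these only. It has unit cost $m$ and valuation $\frac{nm}{n-1}\min\{X_0,1\}$. Each of $N$ further flows has valuation $\min\{X_f,1/N\}$ and unit cost $2\delta$ at the shared APs. It also has two private APs, each with capacity $1/(2m)$ and unit cost $\delta$. The benchmark divides every shared AP equally among these $N$ flows. It has $\hat v=1$, $\hat e=2\delta$, $\sigma=1/n$ and $\zeta=1/N$.

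Let flow $0$ pay $nm/(n-1)$ and every other flow pay $2\delta/m$. Conditions $(A_1)$ and $(A_2)$ hold with zero shadow prices when flow $0$ fills the shared APs and each other flow fills its private APs. The utilities are $0$ and $(1-2\delta)/m$, respectively.

We check that this is an SNE. By uniqueness, the shared APs act symmetrically under any payments. The unit price of flow $0$ is therefore always at least $nm/(n-1)$, so it cannot gain. Suppose that a flow $f\ne0$ deviates to a positive payment and receives $y$ from the shared APs. Then $X_0\le1-y$, so $\mu_i^0\ge m/(1-y)$. By $(A_1)$, the shadow price per unit of shared capacity is at least $my$. If $y>0$, this gives $p_f\ge2\delta+my$. If $y=0$, the two private APs serve $f$, and $p_f\ge2\delta$. In both cases
\[
U_f\le(1-2\delta-my)_+\,(1/m+y)\le(1-2\delta)/m .
\]
So the profile is an SNE. Its welfare is at most $N/m+m/(n-1)=2\sqrt{N/(d-3)}$.

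\section{Proof of Theorem~\ref{th:lower}}\label{ap:lower}
We use~\eqref{eq:norm} and Lemma~\ref{le:sym}. On $[0,1]$ we have $\ell(x)\le x$ and $1/(1+B)\le\ell'(x)\le1$.

1) Take $a_1=\eta_1=1$. A positive payment gives $\kappa U_1\le\ell(x_1)-x_1<0$, so there is no trade in any CCE. If $1/(1+B)>\kappa$, the optimum is $x_1=1$ and has positive welfare. Moreover, $\hat e/\hat v=\kappa/\ell(1)\to1-\theta$ as $B\to0$.

2) Fix $m>0$ with $\theta m<1$. For a small $\delta>0$, take
\[
(a_1,\eta_1)=(1,\delta^2),\qquad(a_2,\eta_2)=(m+\delta,m),\qquad B=\delta^2 .
\]
Then $m+\delta/2\le a_2\ell'\le m+\delta$ on $[0,1]$. If the rival $g$ pays $c_g>0$, flow $f$ obtains $x\in[0,1)$ by paying
\[
\Theta_f(x)=x\Big[\eta_f+\Big(\frac{c_g}{1-x}-\eta_g\Big)_+\Big].
\]
This is a convex increasing bijection onto $[0,\infty)$, so the utility of $f$ is concave in $x$. When $x_1+x_2=1$, the right derivative of $\Theta_f$ at $x_f$ is $\eta_f+\lambda+x_f(\eta_g+\lambda)/x_g$. It is the two-sided derivative if $\lambda>0$.

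Consider any SNE. Capacity is exhausted, since otherwise flow 1 would buy more at unit price $\delta^2$. If only one flow $g$ were funded, it would pay exactly $\eta_g$. The other flow would then gain by entering, because $\Theta_f'(0)=\eta_f<a_f$. So both flows are funded.

Suppose that $\lambda=0$. Optimality for flow 2 gives $m+\delta/2\le m+x_2\delta^2/x_1$, so $x_1\le2\delta$. Optimality for flow 1 then gives $\ell'(x_1)\le\delta^2+mx_1/x_2=O(\delta)$, which is false for small $\delta$. Hence $\lambda>0$. By concavity, the SNEs correspond exactly to the solutions of
\begin{align}
\ell'(x_1)&=\delta^2+\lambda+\frac{x_1}{x_2}(m+\lambda),\label{eq:f1}\\
a_2\ell'(x_2)&=m+\lambda+\frac{x_2}{x_1}(\delta^2+\lambda)\label{eq:f2}
\end{align}
with $\lambda,x_1,x_2>0$ and $x_1+x_2=1$.

A solution exists. Equation~\eqref{eq:f2} says that $\lambda=x_1(a_2\ell'(x_2)-m)-x_2\delta^2$. For small $\delta$, this lies in $(0,\delta]$ for all $x_1\in[\frac1{2(1+m)},\frac1{1+m}]$. With this $\lambda$, the right side of~\eqref{eq:f1} is at most $1/2+O(\delta)$ at the left endpoint and exceeds $1$ at the right endpoint. The intermediate value theorem gives a solution.

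In every solution,~\eqref{eq:f1} implies $mx_1/x_2\le1$, that is, $x_1\le1/(1+m)$. Since $\theta m<1$,
\[
\kappa W\le x_1+(\theta m+\delta)x_2\le\frac{1+\theta m^2}{1+m}+\delta .
\]
For small $\delta$, the marginal welfare of flow 1 is positive and exceeds that of flow 2 throughout $[0,1]$. The optimum is therefore $x_1=1$. As $\delta\to0$, we get $\kappa\OPT\to1$ and $\hat e/\hat v\to0$. The lower bound on the ratio tends to $(1+m)/(1+\theta m^2)$.

For $\theta=0$, this is unbounded in $m$. For $\theta>0$, take $m=\sqrt{1+1/\theta}-1$. Then $\theta m=1/(m+2)<1$, and the bound equals $(m+2)/2=(1+\sqrt{1+1/\theta})/2$.

3) Let
\[
h=(\theta/4)^{1/8}\le\tfrac12,\qquad q=h^4=\tfrac12\sqrt\theta,\qquad m=\frac1{4q(1-h)^3}.
\]
Then $\theta m\le1/2$. For a small $\delta>0$, take $B=\delta$ and
\[
(a_1,\eta_1)=(1,\delta),\qquad(a_2,\eta_2)=((1+\delta)m,\,m),\qquad(a_3,\eta_3)=(h,\delta).
\]
Consider the following distribution over two states.
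\begin{itemize}
\item With probability $1-q$, $(c_1,c_2,c_3)=(0,m,0)$. Then $x_2=1$.
\item With probability $q$, $(c_1,c_2,c_3)=(h^2(1-h),0,h^3)$. Then $x_1=1-h$, $x_3=h$ and $\lambda=h^2-\delta$.
\end{itemize}

Flow 2 plays a best response in each state. In the first, its unit price is at least $m=a_2\ell'(1)$ for any payment, and it buys the whole capacity at this price. In the second, any positive payment has unit price at least $m+h^2-\delta\ge a_2$.

Now let flow $f\in\{1,3\}$ pay a constant $c>0$, and let $g$ be the other flow in $\{1,3\}$. In the first state, its service $x$ satisfies $m/(m+\lambda)\le1-x$. So $\lambda\ge mx$, and $c\ge\lambda x\ge mx^2$. In the second state, $x\le c/c_g$, and $a_f/c_g\le h^{-3}$ for both choices of $f$. Since $qh^{-3}=h$, the expected value of $\kappa U_f$ is at most
\[
a_f\sqrt{c/m}-(1-h)c\le\frac{a_f^2}{4m(1-h)}=a_f^2\,q(1-h)^2 .
\]
Without deviating, the expected values of $\kappa U_1$ and $\kappa U_3$ tend to $q(1-h)(1-h^2)$ and $qh^2(1-h)$ as $\delta\to0$. Each strictly exceeds the corresponding deviation bound, and each is positive. The distribution is therefore a CCE for small $\delta$.

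Its welfare satisfies $\kappa\,\E W\le q+(\theta+\delta)m$, and
\[
q+\theta m=\frac{\sqrt\theta}2+\frac{\sqrt\theta}{2(1-h)^3}<\frac{\sqrt\theta}{(1-h)^3}.
\]
Since $h\le1/2$ and $\theta m\le1/2$, the optimum is $x_1=1$ for small $\delta$. Hence $\kappa\OPT\to1$ and $\hat e/\hat v\to0$. Taking $\delta$ small enough completes the proof.

\end{document}
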